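# The price of a path of hypotheses for confidence bounds on the false discovery proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures what is lost when a post hoc bound built on a forest-structured reference family is read along a single path of nested selection sets. We ask for the smallest factor $b^*(a)$ with the following property: some path always contains, for every $q$, a set whose False Discovery Proportion is certified at level $b^*(a)q$ and whose size is at least $a$ times that of the largest set certified at level $q$. We find $b^*(a)$ exactly for all $a\le 1/2$, together with a polynomial algorithm that attains it. In particular, $b^*(a)=1+a^2+O(a^3)$ and $b^*(1/2)\approx1.148$. At the other end, $b^*(1)=4$, and $4-b^*(a)$ is of exact order $(\log L/L)^2$, where $L=\log\frac1{1-a}$.

## 1 Introduction

In an exploratory analysis of $m$ hypotheses, the set of discoveries is often chosen after seeing the data. Post hoc bounds (Genovese and Wasserman, 2006; Goeman and Solari, 2011) are designed for this situation. If $\mathcal H_0\subseteq\mathbb N_m^*=\{1,\dots,m\}$ indexes the true null hypotheses, a post hoc bound is a data-dependent function $\widehat V$ such that
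$$\mathbb P\big(\forall S\subseteq\mathbb N_m^*,\ |S\cap\mathcal H_0|\le\widehat V(S)\big)\ge1-\alpha .$$
It certifies that the False Discovery Proportion (FDP) of $S$ is at most $q$ whenever $\widehat V(S)\le q|S|$.

Blanchard et al. (2020) derive such bounds from reference families. Durand et al. (2020) make them computable when the regions of the family form a forest, and Périer et al. (2026) sharpen that construction with local bounds. Durand (2025) gives a fast algorithm for the whole curve of bounds along a given path $S_1\subsetneq\dots\subsetneq S_m$. One motivation given there is to report the largest set certified at a level $q$.

However, the largest certified sets need not lie on the path. For nested regions, as in the Simes bound, one path contains a largest set for every level. For a forest, the largest sets at two levels can be incomparable, so that no path contains both. A user who wants one ranking of the hypotheses, to be cut at a level chosen later, must then give something up. How much, if the ranking is chosen as well as possible? We have not found this question in the multiple testing literature.

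Two classical techniques from combinatorial optimization give first answers. The principal partition of a submodular function (Fujishige, 1980; Nagano et al., 2011) yields a path that retains a fraction $a$ of the largest set if the level is multiplied by $1/(1-a)$. The doubling strategy of online bidding (Chrobak et al., 2008; Lin et al., 2010) yields a path that matches its size if the level is multiplied by 4.

The main contribution of this paper is Theorem 3.1. It gives the optimal factor exactly for $a\le1/2$, and the order of its distance to 4 as $a\to1$. The table compares it with the better of the two classical guarantees.

| Fraction $a$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Classical guarantee | 1.111 | 1.333 | 2 | 4 | 4 |
| Optimal factor $b^*(a)$ | 1.008 | 1.044 | 1.148 | between 1.32 and 2.29 | 4 |

Section 2 sets the notation and recalls the background. Section 3 states the theorem, the algorithm and three complementary results. Section 4 concludes, and the proofs are gathered in Section 5.

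## 2 Notation and background on reference families

### 2.1 Post hoc bounds from a forest

A reference family $\mathfrak R=(R_k,\zeta_k)_{k\in\mathcal K}$, with $\mathcal K\neq\varnothing$, consists of distinct non-empty regions $R_k\subseteq\mathbb N_m^*$ and integers $0\le\zeta_k\le|R_k|$. It controls the Joint Error Rate (JER) if, with probability at least $1-\alpha$, $|R_k\cap\mathcal H_0|\le\zeta_k$ for all $k$. In that case
$$V^*_{\mathfrak R}(S)=\max\{|A|:\ A\subseteq S,\ |A\cap R_k|\le\zeta_k\ \text{for all }k\}$$
is a post hoc bound. Except in Proposition 3.5, the data are held fixed. We write
$$f=V^*_{\mathfrak R},\qquad \rho(S)=\frac{f(S)}{|S|\vee1}.$$

The family is a *forest* if any two regions are disjoint or nested. Then $f$ is the rank function of a laminar matroid (see Fife and Oxley, 2017). In particular, it is nondecreasing and submodular:
$$f(S\cup T)+f(S\cap T)\le f(S)+f(T).$$
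Moreover, Theorem 1 of Durand et al. (2020), in the form given by Lemma 2.1 of Périer et al. (2026), states that
$$f(S)=\min_{Q\subseteq\mathcal K}\Big(\sum_{k\in Q}\zeta_k+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\Big).\tag{1}$$
By discarding the non-maximal regions of $Q$, we may restrict this minimum to pairwise disjoint regions. If the regions partition $\mathbb N_m^*$, then $f(S)=\sum_k\zeta_k\wedge|S\cap R_k|$.

### 2.2 Efficiency of a path

A *path* is a nested sequence $\pi=(S_t)_{0\le t\le m}$ with $|S_t|=t$. Any chain of sets can be completed into a path. Since the bound holds for all sets at once, the path may depend on the data. For $q\ge0$, let
$$n(q)=\max\{|S|:\rho(S)\le q\},\qquad n_\pi(q)=\max\{t:\rho(S_t)\le q\}.$$

**Definition 2.1.** Let $0<a\le1\le b$. A path $\pi$ is *$(a,b)$-efficient* if
$$n_\pi(bq)\ge a\,n(q)\qquad\text{for all }q\ge0 .$$
The *price of a path* $b^*(a)$ is the infimum of the $b$ such that every forest, for every $m$, has an $(a,b)$-efficient path.

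**Example 2.1.** Split $m=500$ hypotheses into regions $R_0,R_1,R_2$ of sizes $100,100,300$, with $\zeta_0=0$, $\zeta_1=2$, $\zeta_2=6$. The largest set at level 1% is $R_0\cup R_1$, of size 200. At level 1.5% it is $R_0\cup R_2$, of size 400.

A path through the first set reports only 201 hypotheses at level 1.5%. A path through the second reports at most 101 at level 1%. A path that ignores the regions, as the $p$-value ordering does, can be much worse. If it starts with two elements of $R_1$ and six of $R_2$, it reports nothing below 1.6%.

### 2.3 Principal sets

Let $v(t)=\min_{|S|=t}f(S)$, and let $\underline v$ be its greatest convex minorant, with breakpoints $0=t_0<\dots<t_r=m$. Choose $B_j$ of size $t_j$ with $f(B_j)=\underline v(t_j)$.

For a forest, these *principal sets* are nested (Fujishige, 1980; Nagano et al., 2011). Indeed, let $\lambda_j$ be the slope of $\underline v$ on $[t_{j-1},t_j]$. Both $B_{j-1}$ and $B_j$ maximize $\lambda_j|S|-f(S)$. By submodularity so does their union, which therefore has size at most $t_j$.

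A path through the principal sets is $(a,1/(1-a))$-efficient for $a<1$. To see this, take $S\neq\varnothing$ and the first $j$ with $t_j\ge a|S|$. If $t_j\le|S|$, convexity gives $\rho(B_j)\le\rho(S)$. Otherwise $f(S)\ge\lambda_j(1-a)|S|$, while $\rho(B_j)\le\lambda_j$.

## 3 New results

### 3.1 The price of a path

For $0<a\le1$, define
$$\beta(a)=\frac{1+\sqrt{1+4a(1+a-a^2)}}{2(1+a-a^2)} .$$
Equivalently, $\gamma=1/\beta(a)$ is the solution in $(0,1)$ of
$$a(1-\gamma^2)+(1-\gamma)=a^2.\tag{2}$$

**Theorem 3.1 (Price of a path).**

1. For $0<a\le1/2$, we have $b^*(a)=\beta(a)$.
2. For $0<a<1$, we have $\beta(a)\le b^*(a)\le1/(1-a^2)$.
3. We have $b^*(1)=4$. There are absolute constants $c,C>0$ such that, for all $a<1$ close enough to 1,
$$c\Big(\frac{\log L}{L}\Big)^2\le4-b^*(a)\le C\Big(\frac{\log L}{L}\Big)^2,\qquad L=\log\frac1{1-a}.$$

The proof occupies Sections 5.2 to 5.5. The lower bounds use only disjoint regions, and the upper bounds hold for the rank function of any matroid.

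Since $\beta(a)=1+a^2+O(a^3)$, a small relative tolerance $\varepsilon$ on the level guarantees a fraction $(1+o(1))\sqrt\varepsilon$ of the largest set, and no more. The guarantee of Section 2.3 is only of order $\varepsilon$. The value 4 is the classical constant of online bidding. What is new in part 3 is the rate at which it is approached.

### 3.2 Algorithm to construct an efficient path

We first need to optimize the bound over selection sets. This is a tree knapsack problem, solved by a standard recursion (Johnson and Niemi, 1983).

**Proposition 3.1.** For a forest and any $U\subseteq\mathbb N_m^*$, the values
$$v_U(t)=\min\{f(W):W\supseteq U,\ |W\setminus U|=t\},\qquad0\le t\le m-|U|,$$
and a minimizer for any one $t$, can be computed in $O(|\mathcal K|m)$ operations.

See Section 5.1 for the proof. The following algorithm grows a set $U$. At each iteration it aims at the lowest level at which $U$ is still too small.

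**Algorithm 1 (Efficient path, with parameters $a,b$).** Set $\kappa=(1-1/b)/a$ and $U=\varnothing$. While $|U|<am$, do the following.

1. Let $X$ minimize $\rho$ among the sets of size greater than $|U|/a$, and set $\mu=b\rho(X)$. Call $W$ *admissible* if $W\supsetneq U$ and $\rho(W)\le\mu$. Call it *cheap* if it is admissible and $f(W)-f(U)\le(1+\kappa)\mu|W\setminus U|$.
2. If a cheap set exists, let $W$ be one of smallest size.
3. Otherwise, if an admissible set of size greater than $|U|/a^2$ exists, let $W$ be such a set.
4. Otherwise, let $W=U\cup X$.
5. Replace $U$ by $W$.

Return any path through the successive sets $U$.

**Proposition 3.2.** For a forest, Algorithm 1 returns an $(a,b)$-efficient path in $O(|\mathcal K|m^2)$ operations in each of the following cases:

- (A) $0<a\le1/2$ and $b=\beta(a)$;
- (B) $0<a<1$ and $b=1/(1-a^2)$.

This is proved in Section 5.2. The curve of bounds along the resulting path can then be obtained with the algorithm of Durand (2025).

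### 3.3 Variations on the question

The three results below are proved in Section 5.6. The first shows that some tolerance on the level is necessary.

**Proposition 3.3 (No tolerance).** Every forest has an $(m^{-1/2},1)$-efficient path. For infinitely many $m$, there is a partition into three regions for which an $(a,1)$-efficient path exists only if $a\le(1+o(1))m^{-1/2}$.

The second shows that the quadratic behavior of $b^*$ near 0 depends on the forest structure.

**Proposition 3.4 (Overlapping regions).** If $b(b-1)<a/(1+a)$, some family of two overlapping regions has no $(a,b)$-efficient path. General families thus require $b\ge1+a-O(a^2)$.

The third shows that randomization can avoid the price, if a guarantee along the path alone is enough.

**Proposition 3.5 (Shuffled path).** Let $\mathfrak R$ be a forest that controls the JER at level $\alpha$. List the layers $B_j\setminus B_{j-1}$ in turn, each in a uniformly random order given the data. Let $\delta\in(0,1)$ and $\ell=\log(m/\delta)$. With probability at least $1-\alpha-\delta$,
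$$|S_t\cap\mathcal H_0|\le\underline v(t)+\sqrt{2\ell\,\underline v(t)}+\ell\qquad\text{for all }t .$$

At $t=n(q)$ we have $\underline v(t)\le qt$. The FDP of $S_t$ is therefore at most $(1+o(1))q$ when $q\,n(q)/\ell\to\infty$.

## 4 Conclusion

For a forest-structured bound, one well-chosen ranking serves all FDP levels at a bounded cost. Multiplying the level by $(2+\sqrt{14})/5\approx1.148$ always recovers half the size of the largest certified set, multiplying it by 4 recovers its full size, and neither constant can be lowered.

We have not determined $b^*(a)$ exactly for $1/2<a<1$, and we did not optimize the constants in part 3 of Theorem 3.1. Our upper bounds rely on submodularity, which we have not established for the sharper bounds of Périer et al. (2026). The price of a path for those bounds is left open.

## 5 Proofs

### 5.1 Proof of Proposition 3.1

Minimizing (1) over $W$ gives
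$$v_U(t)=|U|+\min_Q\Big[\sum_{k\in Q}(\zeta_k-|R_k\cap U|)+\Big(t-\sum_{k\in Q}|R_k\setminus U|\Big)_+\Big],$$
where $Q$ indexes pairwise disjoint regions.

Number the regions $1,\dots,|\mathcal K|$ in depth-first postorder, and let $k^-=k-|\{k':R_{k'}\subseteq R_k\}|$. The regions that precede $R_k$ and are disjoint from it are exactly $R_1,\dots,R_{k^-}$. Let $w_k(t)$ be the expression above with $Q\subseteq\{1,\dots,k\}$. Then $w_0(t)=|U|+t$ and
$$w_k(t)=\min\Big\{w_{k-1}(t),\ \zeta_k-|R_k\cap U|+w_{k^-}\big((t-|R_k\setminus U|)_+\big)\Big\}.$$
This table has $O(|\mathcal K|m)$ entries. Backtracking gives an optimal $Q$. A minimizer $W$ is obtained by adding $t$ elements to $U$, taken first from the regions of $Q$. ∎

### 5.2 Proof of Proposition 3.2

#### 5.2.1 Surplus and defect

For $\mu\ge0$, define
$$\sigma_\mu(S)=\mu|S|-f(S),\qquad G_\mu(U)=\max_{Z\subseteq U}\sigma_\mu(Z),\qquad\Delta_\mu(U)=G_\mu(U)-\sigma_\mu(U).$$
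The *surplus* $\sigma_\mu$ is supermodular, and $\rho(S)\le\mu$ if and only if $\sigma_\mu(S)\ge0$. The *defect*
$$\Delta_\mu(U)=\max_{Z\subseteq U}\big(f(U)-f(Z)-\mu|U\setminus Z|\big)$$
is nonnegative and nonincreasing in $\mu$. It bounds the cost of having already selected $U$: for every $S$,
$$\sigma_\mu(U\cup S)\ge\sigma_\mu(S)+\sigma_\mu(U)-\sigma_\mu(U\cap S)\ge\sigma_\mu(S)-\Delta_\mu(U).\tag{3}$$

Put $\gamma=1/b$, so that $1-\gamma=a\kappa$. In case (B), $\kappa=a$. In case (A), (2) gives $1-\gamma\le1/4$ and $\kappa=a/(1+a+a\gamma)$. Since $a\le1/2$, it follows that $a^2\le\kappa\le4/15$ and $b\le15/13$. As $b-1=ab\kappa$, we have in case (A)
$$a^2\le\kappa,\qquad b\le1+\kappa,\qquad\kappa b^2\le\tfrac25.\tag{4}$$

We prove by induction that, at each iteration, with $\mu$ as in line 1,
$$\rho(U)\le\mu,\qquad\Delta_\mu(U)\le\kappa\mu|U|,\qquad\text{and, in case (A),}\quad\Delta_\mu(U)\le\tfrac25f(U).\tag{5}$$
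This holds for $U=\varnothing$. The levels $\mu$ are nondecreasing along the algorithm, and (5) is preserved when $\mu$ increases. It therefore suffices to prove (5) for $W$ at some level not exceeding the next one.

Assume (5), and write $u=|U|$ and $\Delta=\Delta_\mu(U)$. By (3),
$$\sigma_\mu(U\cup X)\ge(1-\gamma)\mu u/a-\kappa\mu u=0 .$$
Also $|X|>u$, so $U\cup X$ is admissible. Thus the set $W$ chosen by the algorithm is always admissible.

#### 5.2.2 First case: a cheap set exists

Let $\lambda=(f(W)-f(U))/|W\setminus U|$, so that $0\le\lambda\le(1+\kappa)\mu$. Suppose that $U\subsetneq T\subsetneq W$ and $f(T)-f(U)<\lambda|T\setminus U|$. Then
$$\sigma_\mu(T)\ge\sigma_\mu(U)+(\mu-\lambda)|T\setminus U|.$$
The right side lies between $\sigma_\mu(U)$ and $\sigma_\mu(W)$, so it is nonnegative. Hence $T$ is cheap, which contradicts the minimality of $W$.

Consequently $f(W)-f(T)\le\lambda|W\setminus T|$ whenever $U\subseteq T\subseteq W$. For $Z\subseteq W$, supermodularity gives
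$$\begin{aligned}\sigma_\mu(Z)-\sigma_\mu(W)&\le[\sigma_\mu(Z\cap U)-\sigma_\mu(U)]+[\sigma_\mu(Z\cup U)-\sigma_\mu(W)]\\&\le\Delta+(\lambda-\mu)_+|W\setminus U|.\end{aligned}$$
Since $(\lambda-\mu)_+\le\kappa\min(\mu,\lambda)$, the defect increases by at most $\kappa\mu|W\setminus U|$, and also by at most $\kappa(f(W)-f(U))$. In case (A), $\kappa\le2/5$. So (5) holds for $W$ at level $\mu$.

#### 5.2.3 Second case: no cheap set exists

Here $u>0$, because $X$ is cheap when $U=\varnothing$. We first show that
$$G_\nu(W)=G_\nu(U)\qquad\text{for }\mu\le\nu\le(1+\kappa)\mu.\tag{6}$$
Let $T$ maximize $\sigma_\nu$ subject to $U\subseteq T\subseteq W$. Comparison with $W$ gives $\sigma_\mu(T)\ge\sigma_\mu(W)\ge0$, since $\nu\ge\mu$ and $|T|\le|W|$. Comparison with $U$ gives $f(T)-f(U)\le\nu|T\setminus U|$. As no set is cheap, $T=U$. For $Z\subseteq W$, it follows that
$$\sigma_\nu(Z)\le\sigma_\nu(Z\cap U)+\sigma_\nu(Z\cup U)-\sigma_\nu(U)\le\sigma_\nu(Z\cap U),$$
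which proves (6). In particular,
$$\Delta_\mu(W)\le\mu u-\sigma_\mu(W).\tag{7}$$

**Case (B).** Both line 3 and line 4 give $|W|>u/a$. By (7), $\Delta_\mu(W)\le a\mu|W|=\kappa\mu|W|$, as required.

**Case (A), line 3.** Here $u\le a^2|W|$ and $f(W)\le\mu|W|$. By (7),
$$\Delta_\mu(W)\le f(W)-(1-a^2)\mu|W|\le a^2f(W).$$
Together with (4), this gives (5) for $W$ at level $\mu$.

**Case (A), line 4.** There is nothing to prove if the algorithm stops. Otherwise, let $Y$ be the minimizer in line 1 of the next iteration. Then $|Y|>|W|/a>u/a^2$. Since line 3 did not apply, $U\cup Y$ is not admissible, and (3) gives $\sigma_\mu(Y)<\Delta$. The next level $b\rho(Y)$ is therefore at least
$$\nu=b\,(\mu-a^2\Delta/u).$$
We have $a^2\Delta/u\le a^2\kappa\mu\le(1-\gamma)\mu$. Hence $\mu\le\nu\le b\mu\le(1+\kappa)\mu$. By (6) and (3),
$$G_\nu(W)\le\nu u-f(U)+\Delta,\qquad\sigma_\nu(W)\ge(\nu-\gamma\mu)\frac ua-\Delta .$$
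Subtracting, and substituting $\mu=\gamma\nu+a^2\Delta/u$, we get
$$\Delta_\nu(W)\le\nu u\Big(1-\frac{1-\gamma^2}a\Big)+(2+a\gamma)\Delta-f(U).$$
By (2), the first term equals $\kappa\nu u/a$. By (5), $(2+a\gamma)\Delta\le\frac52\Delta\le f(U)$. Thus $\Delta_\nu(W)\le\kappa\nu|W|$.

Finally, $|W|>u/a$, so the choice of $X$ gives $\rho(W)\ge\gamma\mu\ge\gamma^2\nu$. Therefore $\Delta_\nu(W)\le\kappa b^2f(W)\le\frac25f(W)$. So (5) holds for $W$ at level $\nu$, and the induction is complete.

#### 5.2.4 Efficiency and complexity

Let $q$ satisfy $n(q)>0$, and let $W$ be the first set produced with $|W|\ge a\,n(q)$. Its predecessor $U$ satisfies $n(q)>|U|/a$, so $\rho(X)\le q$ at that iteration. Hence $\rho(W)\le bq$, and the path is $(a,b)$-efficient.

There are at most $m$ iterations. Each is determined by $v_\varnothing$ and $v_U$, and so costs $O(|\mathcal K|m)$ by Proposition 3.1. ∎

### 5.3 Proof that $b^*(a)\ge\beta(a)$

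Let $1\le b<\beta(a)$. By (2) and continuity, there are rationals $0<\gamma<1/b$, $x>1/a$ and $y>x/a$ such that
$$(1-\gamma^2)x+(1-\gamma)y<1.\tag{8}$$
Partition the hypotheses into regions $R_0,R_1,R_2$ of sizes $\Lambda$, $(x-1)\Lambda$, $(y-1)\Lambda$, with
$$\zeta_0=0,\qquad\zeta_1=c\gamma^2x,\qquad\zeta_2=c\gamma y .$$
Here $c>0$ is fixed so that the $\zeta_k$ are integers, and $\Lambda\to\infty$ along values that make the sizes integers. Put $q_2=c\gamma/\Lambda$ and $q_1=\gamma q_2$. The sets $R_0\cup R_1$ and $R_0\cup R_2$ show that $n(q_1)\ge x\Lambda$ and $n(q_2)\ge y\Lambda$.

For $k=1,2$, say that $S$ *saturates* $R_k$ if $|S\cap R_k|\ge\zeta_k$. There are four possibilities.

- If $S$ saturates neither region, then $|S|\le\Lambda+O(1)$.
- If it saturates only $R_1$, then $|S|\le x\Lambda+O(1)$.
- If it saturates only $R_2$, then $|S|\le y\Lambda+O(1)$, so $\rho(S)\ge(1-o(1))q_2$.
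- If it saturates both, then by (8), $\rho(S)\ge\dfrac{c(\gamma^2x+\gamma y)}{(x+y-1)\Lambda}>\dfrac c\Lambda>bq_2$.

Take $\Lambda$ large. Since $ax>1$ and $b\gamma<1$, a set with $|S|\ge ax\Lambda$ and $\rho(S)\le bq_1$ saturates $R_1$ and not $R_2$. Since $ay>x$, a set with $|S'|\ge ay\Lambda$ and $\rho(S')\le bq_2$ saturates $R_2$ and not $R_1$. Two such sets cannot be nested, so no path is $(a,b)$-efficient.

With Proposition 3.2, this proves parts 1 and 2 of Theorem 3.1. ∎

### 5.4 Proof of the upper bound on $b^*(a)$ in part 3

#### 5.4.1 Bids

For each $q$, fix a set $X(q)$ of size $n(q)$ with $\rho(X(q))\le q$. A set $W$ *serves* the level $q$ if $|W|\ge a\,n(q)$ and $\rho(W)\le bq$. A chain with last set $U$ is *in state* $(q,y)$ if every level in $[0,q]$ is served by one of its sets and
$$f(U)\le y\,q\,n(q).$$

For $q_0=1/(2m)$, integrality gives $f(X(q_0))=0$. So this set alone is a chain in state $(q_0,y)$ for every $y>0$. Levels $q\ge1$ are served by $\mathbb N_m^*$. It thus suffices to reach a state with $q\ge1$.

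From state $(q,y)$, a *bid* with factor $z\ge1$ appends the set $U'=U\cup X(zq)$. We have $|U'|\ge n(zq)$ and
$$f(U')\le f(U)+zq\,n(zq)\le(y+z)\,q\,n(zq).$$
If $y+z\le b$, then $U'$ serves all levels in $(q,zq]$, and the new state is $(zq,1+y/z)$. Taking $y=z=2$ throughout is the classical doubling strategy. It proves $b^*(1)\le4$.

For $a<1$ we use runs of bids that need slightly less than 4, during which $y$ drifts up towards 2. Similar perturbations of geometric strategies are used in search problems with a bounded range (López-Ortiz and Schuierer, 2001). We then show that a run can always be ended at a level where $y$ drops again.

#### 5.4.2 Runs of bids

Fix an integer $J\ge16$. For real $x\ge J$, let
$$y(x)=2-\frac1x,\qquad z(x)=2+\frac1x-\frac1{x^2}\in[2,3].$$
Then $y(x)+z(x)=4-x^{-2}$ and $1+y(x)/z(x)=y(x+1)$.

A chain in state $(q,2-1/J)$ is also in state $(q,y(x))$. The $T$ bids with factors $z(x),\dots,z(x+T-1)$ multiply the level by $\Pi_T(x)=\prod_{j=0}^{T-1}z(x+j)$. Note that $z(x)\ge2(1+\frac1{4x})\ge2(1+1/x)^{1/4}$. For $T\ge256J$, we therefore have
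$$\Pi_T(T)\le(2+1/T)^T\le2^{T+1},\qquad\Pi_T(J)\ge2^T(1+T/J)^{1/4}\ge2^{T+2}.$$
By continuity in $x\in[J,T]$, any level $p\in[2^{T+1}q,2^{T+2}q]$ can be reached exactly by such a run. The run is allowed if $b\ge4-(2T)^{-2}$, and all its states have $y\le2$.

#### 5.4.3 Favorable levels

Put $\eta=1-a$, $p^+=(1+1/J)p$ and $d(p)=n(p^+)-n(p)$. Call $p$ *favorable* if at least one of the following holds:

- (F1) $n(p)>2n(p/8)$;
- (F2) $d(p)\le\eta\,n(p)$;
- (F3) $d(p)\le n(p/3)-n(p/8)$.

**Lemma 5.1.** After a run ending at a favorable level $p$, the chain is in state $(p,2-1/J)$ or $(p^+,2-1/J)$.

*Proof.* Let $U=U^-\cup X(p)$ be the last set, where $U^-$ is the previous one. The level of $U^-$ lies in $[p/3,p/2]$. Hence $|U^-|\ge n(p/3)$ and $f(U^-)\le p\,n(p)$.

Suppose that (F1) holds. Before the last three bids the level was at most $p/8$, so the value of $f$ was at most $2(p/8)n(p/8)\le p\,n(p)/8$. These bids add at most $(\frac14+\frac12+1)p\,n(p)$. Thus $f(U)\le\frac{15}8p\,n(p)$, which gives the first state.

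Suppose next that $|U|\ge a\,n(p^+)$. This holds under (F2), since $a(1+\eta)\le1$. Then $U$ also serves the levels in $(p,p^+]$, and
$$f(U)\le2p\,n(p)\le(2-1/J)\,p^+n(p^+).$$
This gives the second state.

In the remaining case, (F3) holds, (F1) fails, and $|U|<n(p^+)$. Then $|U^-\setminus X(p)|<d(p)$, so
$$|U^-\cap X(p)|>n(p/3)-d(p)\ge n(p/8)\ge n(p)/2 .$$
A set larger than $n(p/8)$ has $\rho>p/8$. Hence $f(U^-\cap X(p))\ge p\,n(p)/16$. Submodularity now gives $f(U)\le(2-\frac1{16})p\,n(p)$, and so the first state. ∎

**Lemma 5.2.** Let $M=\lfloor J/4\rfloor$ and $s=\lceil\log(2/\eta)/\log(M/2)\rceil$. For every $P>0$, the interval $[P,8^{s+1}P]$ contains a favorable level.

*Proof.* Suppose not, and put $I(p)=n(2p)-n(p)$. Let $p=6^jP$ with $0\le j<s$. The levels $p_i=6p(1+1/J)^i$, $0\le i\le M$, lie in $[6p,8p]$, because $e^{1/4}<4/3$. Since (F3) fails at these levels,
$$d(p_i)>n(p_i/3)-n(p_i/8)\ge I(p).$$
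Summing over $i<M$ gives $I(6p)\ge M\,I(p)$.

Since (F2) fails at $P$, we have $I(P)\ge d(P)>\eta\,n(P)$. Since (F1) fails throughout the interval,
$$M^s\eta\,n(P)<I(6^sP)\le n(8^{s+1}P)\le2^{s+1}n(P).$$
This contradicts $M^s\eta\ge2^{s+1}$. ∎

From state $(q,2-1/J)$, apply Lemma 5.2 with $P=2^{256J+1}q$. The favorable level it provides is reached by a run of length $T$ with $256J\le T\le256J+3s+3$. By Lemma 5.1 we can start again from there, and so continue until $q\ge1$. Hence
$$b^*(a)\le4-\frac1{4(256J+3s+3)^2}.$$
For large $L$, the choice $J=\lceil\sqrt L\rceil$ gives $J+s=O(L/\log L)$. Thus $4-b^*(a)\ge c(\log L/L)^2$. ∎

### 5.5 Proof of the lower bound on $b^*(a)$ in part 3

Fix $0<\varepsilon\le1/100$ and $M=\lceil10\log(1/\varepsilon)\rceil$. For positive numbers $c_1,c_2,\dots$, write
$$\Sigma_j=\sum_{i\le j}c_i,\qquad N_j=\Big(\sum_{i\le j}c_i^M\Big)^{1/M}.$$
The classical lower bound for online bidding compares $\Sigma_{j+1}$ with $\max_{i\le j}c_i$. We need a quantitative version in which the maximum is replaced by $N_j$, because the sizes of disjoint regions add up.

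**Lemma 5.3.** Let $1\le j_0\le j_1$. If $\Sigma_{j+1}\le(4-\varepsilon)N_j$ for $j_0\le j<j_1$, then $\log(N_{j_1}/N_{j_0})\le C_0/\sqrt\varepsilon$, for an absolute constant $C_0$.

*Proof.* For one step $j$, put
$$y=\frac{\Sigma_j}{N_j},\quad z=\frac{c_{j+1}}{N_j},\quad r=\frac{N_{j+1}}{N_j}=(1+z^M)^{1/M},\quad y'=\frac{\Sigma_{j+1}}{N_{j+1}}=\frac{y+z}r .$$
We have $y\ge1$ and $y+z\le4-\varepsilon$, so $1<r\le4$. Let $h=\varepsilon+(y-2)^2\le5$. We claim that
$$\log(y'/y)\ge\frac h{250}\log r.\tag{9}$$

If $z\le1$, then $\log r\le z/M$ and $\log(1+z/y)\ge z/(y+z)\ge z/4$. So $\log(y'/y)\ge\log r$, which implies (9).

If $z>1$, we use
$$\log(y'/y)=\log\Big(\frac1y+\frac1z\Big)-\frac1M\log(1+z^{-M}).$$
For $1<z<3/2$, we have $\frac1y+\frac1z\ge\frac1{4-z}+\frac1z\ge\frac{16}{15}$. Since $M\ge46$, this gives $\log(y'/y)\ge1/25\ge h/125$.

For $z\ge3/2$, we have $z^{-M}\le\varepsilon/36$ and
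$$\frac1y+\frac1z\ge\frac1y+\frac1{4-y}+\frac\varepsilon9\ge1+\frac{(y-2)^2}4+\frac\varepsilon9\ge1+\frac h9 .$$
So $\log(y'/y)\ge h/18-\varepsilon/36\ge h/36$. As $\log r<2$, (9) follows in both cases.

Thus the ratios $\Sigma_j/N_j$ increase within $[1,4]$, and $\log r\le250(y'-y)/h$. Cover $[1,4]$ by $O(\varepsilon^{-1/2})$ intervals $[2+i\sqrt\varepsilon,\,2+(i+1)\sqrt\varepsilon)$, with $i\in\mathbb Z$. The steps that start and end in the $i$th interval contribute at most
$$\frac{250\,\varepsilon^{-1/2}}{1+\min(|i|,|i+1|)^2}$$
to $\sum\log r$. At most one step leaves that interval, and it contributes at most $\log4$. Summing over $i$ proves the lemma. ∎

Let $D$ be the smallest integer greater than $(5/\varepsilon)e^{C_0/\sqrt\varepsilon}$. Put $A=\lceil D^{M+1}/\varepsilon\rceil$ and $\Lambda=4D^2$. Partition the hypotheses into regions with
$$|R_0|=\Lambda A,\quad\zeta_0=0,\qquad|R_k|=\Lambda k^M,\quad\zeta_k=k\quad(1\le k\le D).$$
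Then $m\le(1+\varepsilon)\Lambda A$. Assume that $1-a\le1/(4A)$, so that $(1-a)m\le\Lambda/2$.

Suppose that some path is $(a,b)$-efficient with $b=4-9\varepsilon$. Let $c_1,\dots,c_D$ list the indices $1,\dots,D$ in the order in which the path saturates their regions.

Take $j\ge0$ with $N_j<D$, where $N_0=0$, and let $k=\lfloor N_j\rfloor+1\le D$. Since $\rho(R_0\cup R_k)\le k/(\Lambda A)$, the path contains a set $S$ with
$$|S|\ge\Lambda(A+k^M)-\Lambda/2,\qquad f(S)\le b(1+\varepsilon)k .$$
If $S$ saturated at most $j$ of the regions $R_1,\dots,R_D$, we would have
$$|S|\le\Lambda(A+N_j^M)+D^2\le\Lambda(A+k^M)-3\Lambda/4,$$
because $N_j^M$ is an integer smaller than $k^M$. So $S$ saturates at least $j+1$ of them, and
$$\Sigma_{j+1}\le f(S)\le b(1+\varepsilon)(N_j+1).\tag{10}$$

Let $j_0$ and $j_1$ be the first indices with $N_{j_0}\ge1/\varepsilon$ and $N_{j_1}\ge D$. By (10), $N_{j_0}\le\Sigma_{j_0}\le5/\varepsilon$. Again by (10), for $j_0\le j<j_1$,
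$$\Sigma_{j+1}\le(4-9\varepsilon)(1+\varepsilon)^2N_j\le(4-\varepsilon)N_j .$$
Lemma 5.3 then gives $D\le(5/\varepsilon)e^{C_0/\sqrt\varepsilon}$, a contradiction.

Hence $b^*(a)\ge4-9\varepsilon$ whenever $1-a\le1/(4A)$. For $a=1$, letting $\varepsilon\to0$ gives $b^*(1)\ge4$. For $a<1$, the condition reads $L\ge\log(4A)$, and $\log(4A)=O(\varepsilon^{-1/2}\log(1/\varepsilon))$. It holds for $\varepsilon=(C_1\log L/L)^2$ when the absolute constant $C_1$, and then $L$, are large enough. This completes the proof of Theorem 3.1. ∎

### 5.6 Proofs of Section 3.3

#### 5.6.1 Proof of Proposition 3.3

Let $B$ minimize $\rho$ among non-empty sets, and let $S$ minimize it among sets of size at least $\sqrt m$. The defect of $B$ vanishes at level $\rho(B)$, hence also at level $\rho(S)$. By (3), $\rho(B\cup S)\le\rho(S)$.

Take a path through $B$ and $B\cup S$. If $1\le n(q)<\sqrt m$, then $n_\pi(q)\ge|B|\ge1$. If $n(q)\ge\sqrt m$, then $n_\pi(q)\ge\sqrt m$. In both cases $n_\pi(q)\ge n(q)/\sqrt m$.

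Conversely, let $x\ge3$ be odd and $m=x^2+x-1$. Take regions $R_0,R_1,R_2$ of sizes $1$, $x-1$, $x^2-1$, with $\zeta_0=0$ and $\zeta_k=|R_k|/2$ for $k=1,2$. For these two regions, the integer $2(\zeta_k\wedge|S\cap R_k|)-|S\cap R_k|$ is nonnegative, and it vanishes only if $S\cap R_k\in\{\varnothing,R_k\}$.

So the only non-empty sets with $\rho<1/2$ are $R_0$, $R_0\cup R_1$, $R_0\cup R_2$ and $\mathbb N_m^*$. Each has $\rho(S)=\frac12-\frac1{2|S|}$, which increases strictly along this list. Any path misses the second or the third set. At the level of that set, $n_\pi(q)/n(q)\le1/x=(1+o(1))m^{-1/2}$. ∎

#### 5.6.2 Proof of Proposition 3.4

The assumption is equivalent to $a(b^{-2}+b^{-1}-1)>1-b^{-1}$. Choose rationals $0<\gamma<1/b$ and $y>1/a$ with $\gamma^2+\gamma-1>y(1-\gamma)$. With $c$ and $\Lambda$ chosen as in Section 5.3, let $\mathbb N_m^*=R_1\cup R_2$, where
$$|R_1|=\Lambda,\quad|R_2|=y\Lambda,\quad|R_1\cap R_2|=\gamma\Lambda,\quad\zeta_1=c\gamma,\quad\zeta_2=cy .$$
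For $q_2=c/\Lambda$ and $q_1=\gamma q_2$, we have $n(q_1)\ge\Lambda$ and $n(q_2)\ge y\Lambda$.

Now say that $S$ saturates $R_k$ if it contains at least $\zeta_k$ elements that belong to $R_k$ only. Let $|S|\ge a\Lambda$, with $\Lambda$ large.

- If $S$ saturates neither region, then $|S|\le\gamma\Lambda+O(1)$. Also $f(S)\ge\zeta_1$, because $\zeta_1\le\zeta_2$. So $\rho(S)\ge(1-o(1))q_2$.
- If it saturates only $R_1$, then $|S|\le\Lambda+O(1)<ay\Lambda$.
- If it saturates only $R_2$, then $|S|\le y\Lambda+O(1)$ and $f(S)\ge\zeta_2$. So $\rho(S)\ge(1-o(1))q_2$.
- If it saturates both, then $\rho(S)\ge\dfrac{\gamma+y}{y+1-\gamma}\,q_2>q_2/\gamma>bq_2$.

A set serving $q_1$ therefore saturates only $R_1$, and a set serving $q_2$ saturates only $R_2$. No path contains both. ∎

#### 5.6.3 Proof of Proposition 3.5

Condition on the data, and assume that $|R_k\cap\mathcal H_0|\le\zeta_k$ for all $k$. Then $|B_j\cap\mathcal H_0|\le f(B_j)=\underline v(t_j)$ for all $j$.

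Write $t=(1-\theta)t_{j-1}+\theta t_j$ with $\theta\in[0,1]$. The count $|S_t\cap\mathcal H_0|$ is a nonnegative constant plus a hypergeometric variable. Its mean is
$$(1-\theta)|B_{j-1}\cap\mathcal H_0|+\theta|B_j\cap\mathcal H_0|\le\underline v(t).$$
By Theorem 4 of Hoeffding (1963), the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable. Bernstein's inequality therefore applies with variance bound $\underline v(t)$. The count exceeds its mean by more than $\sqrt{2\ell\,\underline v(t)}+\ell$ with probability at most $e^{-\ell}=\delta/m$. A union bound over $1\le t\le m$, together with JER control, concludes the proof. ∎
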